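# Finite-sample limits of pure state estimation without collective measurements in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best collective measurement on $N$ copies of an unknown $d$-dimensional pure state has average infidelity $(d-1)/(N+d)$, slightly below the Gill-Massar bound (GMB) $(d-1)/N$. We bound the excess over this optimum when the copies are measured individually, with constants $c,C$ independent of both $N$ and $d$. For fixed measurements and $N\ge Cd$, the smallest excess is of order $(d/N)^2\log(N/d)$. For adaptive measurements that use each copy once, it is of order $(N-1)d^3/(N+d)^4$ for all $N$ and $d$. For $d\ge3$ and $N\ge Cd$, reaching this order takes $\Theta(\log\log(N/d))$ stages of prescribed sizes. Thus, for $N\ge Cd$, every fixed protocol stays above the GMB, while an adaptive one goes below it. If each copy can be measured repeatedly, the excess is at most $\exp[-c(N/d)^{1/9}]$ for $N\ge Cd\log^9d$. For $N\ge Cd$, no separable measurement has excess below $e^{-6N/d}/(N+d)$.

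## I. Introduction

The estimation of a pure state from $N$ identical copies is one of the few problems of quantum statistics with an exact solution. In dimension $d$, the smallest average infidelity is $(d-1)/(N+d)$ [1–3]. The measurement that attains it acts collectively on all the copies, whereas experiments usually measure them individually. Peres and Wootters [4] asked whether this restriction has a cost, and Massar and Popescu [1] showed that it does for two copies of a qubit. Here we ask how large the cost is as a function of $N$ and $d$.

To first order in $1/N$ there is no cost. The GMB [5] is reached asymptotically by adaptive protocols [5,6,8], and also by measurements in random bases [2,7]. Vargas, Delgado and Pereira [10] raised the question of the speed of this convergence. They adapt Fisher symmetric measurements (FSMs) [9] in three stages. Within a Gaussian approximation, they obtain a relative correction of order $(d^2/N)^{2/3}$. Recent work gives fixed measurements with few outcomes that are nearly Fisher symmetric at every state [11], or that have infidelity $\mathcal O(d/N)$ at finite $N$ [12]. These results do not identify the best possible speed of convergence.

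In this work, we determine that speed up to absolute constants, both for fixed and for adaptive measurements. The bounds are nonasymptotic and allow $d$ to be proportional to $N$. We also find how many stages the best adaptive rate requires. Finally, we show that local operations and classical communication (LOCC) reproduce the statistics of the collective measurement once $N$ exceeds $d$ by a polylogarithmic factor. The proofs are in the Supplementary Material (SM).

## II. Results

### A. Classes of measurements

Let $d\ge2$ and $L=N+d$. The *excess* of a protocol with estimate $\hat\psi$ is

$$\Delta=\mathbb E\big[1-|\langle\hat\psi,\psi\rangle|^2\big]-\frac{d-1}{L},\tag{1}$$

where $\psi$ is Haar distributed. Applying a common random unitary to the copies makes the average infidelity the same for every $\psi$. All our results therefore also hold for the worst-case state.

We consider four nested classes, all with shared randomness.

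- *Fixed:* each copy is measured with a positive operator-valued measure (POVM) chosen in advance.
- *Adaptive:* each copy is measured once, with a POVM that may depend on the earlier outcomes.
- *LOCC:* the copies are stored separately and may be measured in any finite number of rounds.
- *Separable:* every effect is a positive combination of product operators.

We write $\Delta_{\rm fix}$, $\Delta_{\rm ad}$, $\Delta_{\rm LOCC}$ and $\Delta_{\rm sep}$ for the infimum of $\Delta$ in each class. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### B. An exact formula for the excess

After refinement, an outcome assigns a vector $v_t$ to each copy. Let $\Pi_u=\mathbb 1-uu^*$. Then (SM, Sec. I)

$$\Delta=\frac{\mathbb E|\Pi_{\hat\psi}G|^2}{L(L-1)},\qquad G=\sum_{t=1}^N\frac{v_t}{\langle\psi,v_t\rangle}.\tag{2}$$

The vector $G$ is the one that appears in the likelihood equation [14]. A protocol is nearly optimal exactly when the direction of $G$ can be predicted without knowing $\psi$.

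The dependence of $G$ on $\psi$ is governed by the matrix $\sum_tw_tw_t^T$, where $w_t=v_t/\langle\psi,v_t\rangle-\psi$. Fisher symmetry says that this matrix vanishes on average. Its fluctuations, which play the role of statistical curvature [15], determine the excess.

### C. Fixed and adaptive measurements

**Theorem 1.** For $N\ge Cd$,

$$c\,\frac{d^2}{N^2}\log\frac Nd\le\Delta_{\rm fix}\le C\,\frac{d^2}{N^2}\log\frac Nd .$$

**Theorem 2.** For all $N\ge1$ and $d\ge2$,

$$c\,\frac{(N-1)d^3}{(N+d)^4}\le\Delta_{\rm ad}\le C\,\frac{(N-1)d^3}{(N+d)^4}.$$

An adaptive protocol has $r$ *stages* if the copies are divided into $r$ batches of prescribed sizes, and the POVMs of each batch depend only on the outcomes of earlier batches.

**Theorem 3.** For $N\ge Cd$, an excess at most $C(d/N)^3$ is achieved with at most $C\log\log(N/d)$ stages and POVMs with $2d+1$ outcomes. For $d\ge3$ and $N\ge d$, every protocol with $r$ stages has

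$$\Delta\ge c\,(d/N)^{3-2^{1-r}}.$$

### D. Estimation method

The protocol behind Theorems 2 and 3 is the following (SM, Sec. IV).

1. Two independent sequences of adapted FSMs use a small constant fraction of the copies. One of them provides a fiducial state $\phi$.
2. The contribution of each sequence to $G$ is linearized at the estimate from the other. This gives $\Pi_\phi G\approx h-M\bar z$, where $z=\Pi_\phi\psi$ is unknown and $h,M$ are known.
3. The remaining copies are measured in batches of decreasing size. An outcome $\phi+g$ adds $g$ to $h$ and $gg^T$ to $M$. Each batch breaks Fisher symmetry in the direction that cancels the current $M$.
4. The estimate is $\hat\psi\propto N\phi+h$.

The sample splitting follows Ref. [18], and the batch sizes resemble those of batched bandits [19]. Feedback on the observed information has been used in classical experimental design [16].

### E. Measuring the copies repeatedly

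**Theorem 4.** For $N\ge Cd\log^9d$,

$$\Delta_{\rm LOCC}\le\exp[-c(N/d)^{1/9}].$$

For every $\psi$, the same bound holds for the total variation distance between the estimate of this protocol and that of the optimal covariant measurement. For $N\ge Cd$, we have $\Delta_{\rm sep}\ge e^{-6N/d}/L$.

The protocol first locates $\psi$ with measurements that leave the copies partly intact. It then extracts outcomes one at a time by weak monitoring with feedback, in the spirit of Dolinar's receiver [20].

### F. The Gill-Massar bound at finite sample size

The GMB exceeds the collective optimum by $d(d-1)/(NL)$. Also, $N+1$ copies outperform the collective measurement on $N$ copies exactly when their excess is below $(d-1)/[L(L+1)]$. Comparing these numbers with the theorems gives the following.

**Corollary.**

(i) For $N\ge Cd$, every fixed protocol has Haar-averaged infidelity above the GMB, and some adaptive protocol is below the GMB at every state.

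(ii) An adaptive protocol on $N+1$ copies outperforms every measurement on $N$ copies if $N\ge Cd^2$. None does if $C\le N\le cd^2$.

(iii) An LOCC protocol on $N+1$ copies does so already for $N\ge Cd\log^9d$.

There is no conflict with Ref. [5], since the GMB concerns locally unbiased estimators.

## III. Discussion

For $N\ge Cd$, the excess of fixed and of adaptive protocols is determined, up to constants, by $N/d$ alone. Compared with the collective measurement, fixed protocols lose $\Theta(d\log(N/d))$ copies and adaptive protocols lose $\Theta(d^2/N)$, up to rounding. Adaptation makes no difference at first order, but it decides whether the GMB is actually reached.

Our results have three limitations. The constants are not optimized. The adaptive protocol draws a new POVM for each copy, so it does not keep the total of $\mathcal O(d)$ outcomes achieved in Ref. [10]. Finally, the two bounds of Theorem 4 do not match, and the correct power of $N/d$ in the exponent remains open.

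## References

[1] S. Massar and S. Popescu, Phys. Rev. Lett. 74, 1259 (1995).
[2] M. Hayashi, J. Phys. A 31, 4633 (1998).
[3] D. Bruß and C. Macchiavello, Phys. Lett. A 253, 249 (1999).
[4] A. Peres and W. K. Wootters, Phys. Rev. Lett. 66, 1119 (1991).
[5] R. D. Gill and S. Massar, Phys. Rev. A 61, 042312 (2000).
[6] E. Bagan, M. Baig, and R. Muñoz-Tapia, Phys. Rev. Lett. 89, 277904 (2002).
[7] E. Bagan, A. Monras, and R. Muñoz-Tapia, arXiv:quant-ph/0412027.
[8] F. Girotti, A. Godley, and M. Guţă, J. Phys. A 57, 245304 (2024).
[9] N. Li, C. Ferrie, J. A. Gross, A. Kalev, and C. M. Caves, Phys. Rev. Lett. 116, 180402 (2016).
[10] C. Vargas, A. Delgado, and L. Pereira, arXiv:2412.04555.
[11] B. Xiao, Z. Yang, and H. Zhu, arXiv:2611.17281.
[12] Z. Yang, B. Xiao, and H. Zhu, arXiv:2611.17288.
[13] V. Bargmann, Commun. Pure Appl. Math. 14, 187 (1961).
[14] Z. Hradil, Phys. Rev. A 55, R1561 (1997).
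[15] B. Efron, Ann. Statist. 3, 1189 (1975).
[16] A. Lane, J. R. Stat. Soc. B 82, 1029 (2020).
[17] L. Hörmander, Acta Math. 113, 89 (1965).
[18] A. Schick, Ann. Statist. 14, 1139 (1986).
[19] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, Ann. Statist. 44, 660 (2016).
[20] S. J. Dolinar, MIT Res. Lab. Electron. Q. Prog. Rep. 111, 115 (1973).
[21] I. Pinelis, Ann. Probab. 22, 1679 (1994).
[22] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chap. 4.
[23] E. Abbe, J. Fan, K. Wang, and Y. Zhong, Ann. Statist. 48, 1452 (2020).

# Supplementary Material

## I. Quantum state estimation with product outcomes

### A. Notation and standard inequalities

We write $\langle u,v\rangle=u^*v$, and $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. For random quantities, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The symbol $\mathbb E_{t-1}$ conditions on $\psi$, the shared randomness and the outcomes before copy $t$. We use two standard results.

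**(R)** Rosenthal's inequality [21]. Let $p\ge2$. If adapted random vectors satisfy $|\mathbb E_{t-1}\xi_t|\le a_1$ and $\mathbb E_{t-1}|\xi_t|^q\le a_q$ for $q=2,p$, then

$$\Big\|\sum_{t\le n}\xi_t\Big\|_p\le C_p\big[na_1+(na_2)^{1/2}+(na_p)^{1/p}\big].$$

**(V)** Covariance estimation [22]. Let $v_1,\dots,v_n\in\mathbb C^d$ be independent, with $\mathbb Ee^{c|\langle u,v_t\rangle|^2}\le2$ for all unit $u$. With probability at least $1-2e^{-s}$,

$$\Big\|\sum_t(v_tv_t^*-\mathbb Ev_tv_t^*)\Big\|_{\rm op}\le C\big(\sqrt{n(d+s)}+d+s\big).$$

The same holds with $v_tv_t^T$ in place of $v_tv_t^*$.

### B. The posterior distribution

We refine the measurement so that the record $\omega$ has effect $\bigotimes_tv_tv_t^*\,\mu(d\omega)$. Put

$$x_t=\langle\psi,v_t\rangle,\qquad w_t=v_t/x_t-\psi,\qquad W=\sum_tw_t=G-N\psi .$$

Let $P(\xi)\propto\prod_t\langle v_t,\xi\rangle$ have unit Bargmann norm [13], that is, $\|P\|^2=\pi^{-d}\int|P|^2e^{-|\xi|^2}=1$. For a unit vector $u$, write $P=\sum_jP_j$, where $P_j$ has degree $j$ in $\langle u,\xi\rangle$ and degree $N-j$ in the orthogonal coordinates. Define

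$$p_j(u)=\|P_j\|^2,\qquad D=\sum_j(N-j)p_j(\hat\psi).$$

**Lemma 1.** Given $\omega$, the law of $|\langle u,\psi\rangle|^2$ is $\sum_jp_j(u)\,{\rm Beta}(j+1,L-j-1)$, and

$$\|\partial_uP\|^2=\frac{\mathbb E[\,|\langle u,G\rangle|^2\mid\omega]}{L-1}=L\,\mathbb E[\,|\langle u,\psi\rangle|^2\mid\omega]-1.\tag{S1}$$

Consequently $\Delta=\mathbb ED/L$, and Eq. (2) holds.

*Proof.* The posterior density is proportional to $|P(\psi)|^2$. Averaging over the phase of $\langle u,\psi\rangle$ removes the cross terms, and $|P_j|^2$ gives the stated beta law. Hence both outer terms of (S1) equal $\sum_jjp_j(u)$.

Let $\varrho^2$ be an independent gamma variable of shape $L$. Then $\xi=\varrho\psi$ has posterior density $f\propto|P|^2e^{-|\xi|^2}$. Since $|\partial_uP/P|(\xi)=|\langle u,G\rangle|/\varrho$ and $\mathbb E\varrho^{-2}=1/(L-1)$, we obtain the middle term. Taking $u=\hat\psi$ gives $\Delta=\mathbb ED/L$. Summing over a basis of $\hat\psi^\perp$ gives Eq. (2). ∎

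**Lemma 2.** Let $\hat v=v_t/|v_t|$ and $s=|\langle\hat\psi,\hat v\rangle|^2$. Then $p_0(\hat v)=0$, and for every set $\mathcal J$ of integers,

$$D\ge(1-s)^N,\qquad D\ge(1-s)p_1(\hat v),\qquad\sum_{j\in\mathcal J}p_j(\hat v)\le2D+2\,\mathbb P[{\rm Bin}(N,s)\in\mathcal J].$$

*Proof.* Since $\langle\hat v,\xi\rangle$ divides $P$, we have $p_0(\hat v)=0$. Write $P=P'+P''$, where $P'$ is the projection of $P$ onto $\langle\hat\psi,\xi\rangle^N$. Then $\|P''\|^2\le D$. The weights $p_j(\hat v)$ of the normalized power $\langle\hat\psi,\xi\rangle^N$ are binomial. This gives the third inequality. It also gives $\|P'\|^2\le1-(1-s)^N$, and hence the first.

For the second, let $u=\Pi_{\hat\psi}\hat v/\sqrt{1-s}$, so that $D\ge\|\partial_uP\|^2$. The part of $\partial_uP$ of degree zero in $\langle\hat v,\xi\rangle$ is $\sqrt{1-s}\,\partial_{\hat v}P_1$, whose squared norm is $(1-s)p_1(\hat v)$. ∎

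## II. Lower bounds

### A. Separable measurements

Completeness of the POVM gives $\mathbb E|\langle\hat v_1,\psi\rangle|^{-2}=d$. By Lemma 1, this reads $\mathbb E\sum_jp_j(\hat v_1)/j=d/(L-1)$. With $j_0=3(L-1)/(2d)$, it follows that

$$\mathbb E\sum_{j<j_0}p_j(\hat v_1)\ge\frac d{3L}.$$

Let $N\ge Cd$, and apply Lemma 2. If $s<7/(4d)$, then $D\ge e^{-5N/d}$. Otherwise, Chernoff's bound gives $\sum_{j<j_0}p_j\le2D+2e^{-cN/d}$. Therefore

$$\frac d{3L}\le(e^{5N/d}+2)\,\mathbb ED+2e^{-cN/d}.$$

This gives $\mathbb ED\ge e^{-6N/d}$, which is the lower bound of Theorem 4.

### B. The cost of the first outcomes

Every adaptive protocol with $N\ge2$ satisfies

$$\mathbb ED\ge c\,d^2/L^2.\tag{S2}$$

Indeed, $|\langle\hat v_1,\psi\rangle|^2$ has law ${\rm Beta}(2,d-1)$. Comparing the slope of its density at zero with Lemma 1 gives

$$\mathbb Ep_1(\hat v_1)=\frac{d(d-1)}{(L-1)(L-2)}\ge\frac2{N(N+1)}.$$

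Treating $s\le1/2$ and $s>1/2$ separately, Lemma 2 gives $p_1(\hat v_1)\le2D+N2^{2-N}$. This proves (S2) for $N\ge15$.

For $2\le N<15$, let $b=|\langle\hat v_1,\hat v_2\rangle|$. After one outcome, the posterior mean state is at most $2\cdot\mathbb 1/(d+1)$, so $\mathbb Eb^2\le2/3$. One of $\hat v_1,\hat v_2$ has $s\le(1+b)/2$. Lemma 2 and Jensen's inequality give $\mathbb ED\ge[(1-\sqrt{2/3})/2]^N\ge c$.

### C. An inequality for the fluctuations

In an adaptive protocol, copy $t$ is measured with a POVM $vv^*\mu_t(dv)$. Almost surely $\mu_t$ gives no weight to $\psi^\perp$, since $\psi$ has a density. Completeness then gives

$$\mathbb E_{t-1}w_t=0,\qquad\mathbb E_{t-1}w_tw_t^*=\Pi_\psi,\qquad\|\mathbb E_{t-1}w_tw_t^T\|_{\rm op}\le1.\tag{S3}$$

Fix $\lambda\ge2$ and a set $B$ of $k$ copies. Define

$$u_t=\frac{w_tw_t^T}{\lambda+|w_t|^2},\qquad U=\sum_{t\in B}(u_t-\mathbb E_{t-1}u_t),\qquad V=\sum_{t\in B}\mathbb E\Big[|u_t|^2\Big(1+\frac{|w_t|^2}L\Big)\Big].$$

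**Lemma 3.** For $N\ge2$, the number $X=\mathbb E\sum_{s\le N}{\rm tr}(U^*w_sw_s^T)$ satisfies $|X|^2\le CL^3\Delta V$.

*Proof.* Let $Y=\Pi_\psi(G-L\hat\psi\langle\hat\psi,\psi\rangle)$. We first show that

$$\mathbb E|Y|^2\le CL^2\Delta.\tag{S4}$$

With $F=|\langle\hat\psi,\psi\rangle|^2$, we have

$$|Y|\le|\Pi_{\hat\psi}G|+\sqrt{1-F}\,|\langle\hat\psi,G-L\psi\rangle|.$$

The first term is controlled by Eq. (2). For the second, decompose $P$ along $\hat\psi$. Then

$$\sqrt F\,|\langle\hat\psi,G-L\psi\rangle|\,|P|=\Big|\sum_j(j-LF)P_j\Big|.$$

Under ${\rm Beta}(j+1,L-j-1)$, the mean of $(j-LF)^2(1-F)/F$ is $(L-j-1)(L-j)/(L+1)$. So the second term has posterior mean square at most $d^2/L+2D$. Now (S2) gives (S4).

Next, extend $U$ and $Y$ to $\xi=\varrho\psi$ as homogeneous functions of degrees $0$ and $-1$. With the density $f$ from Lemma 1, put $\Xi_j=f^{-1}\sum_l\partial_l(fU_{jl})$. On the sphere, $PU$ and $P\bar U$ are Lipschitz and $\bar PY$ is smooth. This justifies the integrations by parts below.

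For some scalar function $a$,

$$Y(\xi)=\sum_s\frac{v_s}{\langle\xi,v_s\rangle}-L\hat\psi\,\frac{\langle\hat\psi,\xi\rangle}{|\xi|^2}-a(\xi)\,\xi .$$

The matrix $U$ is symmetric and $\bar U\xi=0$. Hence the last two terms drop out of $\sum_{j,l}\bar U_{jl}\bar\partial_lY_j$, and

$$\mathbb E\langle\Xi,Y(\xi)\rangle=-\mathbb E\sum_{j,l}\bar U_{jl}\bar\partial_lY_j=\frac X{L-1}.$$

By Cauchy-Schwarz and (S4), $|X|^2\le CL^3\Delta\,\mathbb E|\Xi|^2$. It remains to show that $\mathbb E|\Xi|^2\le CV$.

Since $P$ is holomorphic, $P\Xi_j=\sum_l(\partial_l-\bar\xi_l)(PU_{jl})$. As in Hörmander's $L^2$ method [17], we integrate by parts twice, using $[\bar\partial_i,\partial_l-\bar\xi_l]=-\delta_{il}$:

$$\mathbb E|\Xi|^2=\mathbb E|U|^2+\mathbb E\sum_{i,j,l}\overline{\bar\partial_iU_{jl}}\,\bar\partial_lU_{ji}\le\mathbb E|U|^2+\frac{\mathbb E|\bar\partial U(\psi)|^2}{L-1}.$$

Orthogonality of martingale differences gives $\mathbb E|U|^2\le V$. On the unit sphere, the degree-zero extensions satisfy

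$$\bar\partial_lw=-(w+\psi)w_l-\tfrac12w\psi_l,\qquad\bar\partial_l|w|^2=-(1+|w|^2)w_l,\qquad\bar\partial_l\log|x|^2=w_l .$$

Therefore $|\bar\partial u_t|^2\le16|u_t|^2(1+|w_t|^2)$, and

$$\bar\partial U=\sum_{t\in B}(\bar\partial u_t-\mathbb E_{t-1}\bar\partial u_t)-\sum_{t\in B}\mathbb E_{t-1}[u_t\otimes w_t].$$

The first sum is a martingale with mean square at most $16LV$. By (S3) and Bessel's inequality, $|\mathbb E_{t-1}[u_t\otimes w_t]|^2\le\mathbb E_{t-1}|u_t|^2$. So the second sum has mean square at most $kV\le LV$. ∎

### D. Lower bounds of Theorems 1–3

Expand ${\rm Re}\,X$ over $t\in B$ and $s\le N$. A term vanishes if $s<t$, or if $s\ne t$ lie in the same stage. The trace norm of $u_t$ is at most one. By (S3), a term with $s>t$ is therefore at least $-2$. The term $s=t$ is at least

$$\mathbb E\,\frac{y^2-y}{\lambda+y},\qquad y=|w_t|^2 .$$

This function of $y$ is convex, and $\mathbb Ey=d-1$. For $\lambda=d\ge3$, the diagonal term is thus at least $(d-1)(d-2)/(2d-1)\ge d/8$. Also, $V\le2k$.

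*Theorem 2.* Let $N\ge2$ and $d\ge3$. Take $\lambda=d$, and let $B$ be the last $k=\min(N,\lceil d/16\rceil)$ copies. Then ${\rm Re}\,X\ge kd/8-k(k-1)\ge kd/16$. Lemma 3 gives $\Delta\ge c\min(N,d)\,d^2/L^3$, as required. The case $d=2$ is (S2).

*Theorem 3.* Take $\lambda=d$, and let $B$ be a stage of size $k$ followed by $K$ copies. Since $\mathbb E|U|^2\le k$ and $|\mathbb E_{s-1}w_sw_s^T|\le\sqrt d$,

$${\rm Re}\,X\ge kd/8-K\sqrt{kd}.$$

Let $A=CL^3\Delta/d^3$, with $C$ large. Theorem 2 gives $A\ge1$, and Lemma 3 gives $k/d\le\max\{A,256(K/d)^2\}$. By induction, the last $i$ stages contain at most $d\,(258A)^{2^{i-1}}/258$ copies. The case $i=r$ is the claim.

*Theorem 1.* Take $\lambda=L$, and let $B$ contain all the copies. For each of them, $1/(1+y)$ has law ${\rm Beta}(2,d-1)$. So $y$ has density at least $cd^2/y^3$ on $y\ge d$, and

$$\kappa:=\mathbb E\frac{y^2}{L+y}\ge c\,\frac{d^2}L\log\frac Ld .$$

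We have $V=N\kappa/L$. For $N\ge Cd$, we also have ${\rm Re}\,X\ge N(\kappa-d/L)\ge N\kappa/2$. Lemma 3 gives $\Delta\ge cN\kappa/L^2$. ∎

## III. Estimation with fixed measurements

Here and in Sec. IV, a POVM is described by a random vector with $\mathbb E_\mu vv^*=\mathbb 1$. Its outcome law is $\mathbb E_\psi[\,\cdot\,]=\mathbb E_\mu[\,|x|^2\,\cdot\,]$. We call a unit vector $\phi$ *aligned* if $\psi=a\phi+z$ with $a\ge0$ and $z\perp\phi$. In that case we write $\sigma=|\phi-\psi|$, so that $|z|\le\sigma$ and $1-a=\sigma^2/2$.

Let $v$ be standard complex Gaussian, which amounts to measuring in a random basis. Let $\tau^2=d/N$. Split the sample into halves $A$ and $B$, and let $\phi_A,\phi_B$ be the top eigenvectors of $\sum v_tv_t^*$ over each half. Choose their relative phase so that $\langle\phi_A,\phi_B\rangle\ge0$.

For $t\in A$ put $y_t=\langle\phi_B,v_t\rangle$, and for $t\in B$ put $y_t=\langle\phi_A,v_t\rangle$. Let $\chi_t$ be the indicator of $|y_t|>\tau$. The estimate is proportional to $\hat G=\sum_t\chi_tv_t/y_t$.

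A common phase is irrelevant, so we take $\phi_A$ aligned. Write $\phi_B=e^{i\theta}\phi'$ with $\phi'$ aligned. Since $\mathbb E_\psi vv^*=\mathbb 1+\psi\psi^*$, (V) bounds both distances $\sigma_A,\sigma_B$. Moreover, $\langle\phi_A,\phi'\rangle=1+\mathcal O(\sigma_A^2+\sigma_B^2)$. Hence

$$\|\sigma_A\|_p+\|\sigma_B\|_p\le C_p\tau,\qquad\|\theta\|_p\le C_p\tau^2.\tag{S5}$$

For a fixed aligned $\phi$, write $v=y\phi+g$, so that $x=ay+\langle z,g\rangle$. Gaussian integration gives

$$\mathbb E_\psi\frac{\chi v}y=\big(a^2\,\mathbb E_\mu\chi|y|^2+|z|^2\,\mathbb E_\mu\chi\big)\phi+az\,\mathbb E_\mu\chi=\psi+\mathcal O(\tau^2+\sigma^2),$$

$$\mathbb E_\psi\Big|\frac vx-\frac{\chi v}y\Big|^2=\mathbb E_\mu|v|^2\Big|1-\frac{\chi x}y\Big|^2\le Cd\Big(\tau^2+\sigma^2\log\frac1\tau\Big).$$

Apply these bounds to each half, conditionally on the other. If $\phi_B$ is replaced by $\phi'$, they give $\mathbb E|G-\hat G|^2\le Cd^2\log(N/d)$.

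The phase adds at most $|\theta||G_A|$ to the error, where $G_A$ is the part of $G$ from $A$. Since $\mathbb E_\psi|w|^3\le Cd^{3/2}$, (R) gives $\|G_A\|_3\le CN$. Hence $\|\theta G_A\|_2\le Cd$. As $|\Pi_{\hat\psi}G|\le|G-\hat G|$, Eq. (2) completes the proof of Theorem 1. ∎

## IV. Estimation with adaptive measurements

If $N\le Cd$, measuring a single copy gives $\Delta\le(N-1)/L$, which suffices for Theorem 2. We now assume $N\ge Cd$, and put $n=\lfloor N/40\rfloor$ and $\tau^2=d/n\le1/16$.

### A. Measurements and batch sizes

Let $e$ be a unit vector and $f_1,\dots,f_{d-1}$ an orthonormal basis of $e^\perp$. Let $S=-\sum_js_jf_jf_j^T$ with $0\le s_j\le1$. For $\gamma$ uniform on the sphere of radius $\sqrt d$ in $\mathbb C^d$, define the POVM $\mathcal M(e,S)$ by

$$v=e+g,\qquad g=\sum_{j<d}\big(\sqrt{1-s_j}\,{\rm Re}\,\gamma_j+i\sqrt{1+s_j}\,{\rm Im}\,\gamma_j\big)f_j .$$

Then $\mathbb E_\mu vv^*=\mathbb 1$, $\mathbb E_\mu gg^T=S$ and $|v|^2\le3d$. The hypothesis of (V) holds under both $\mathbb E_\mu$ and $\mathbb E_\psi$.

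A regular simplex inscribed in the sphere has the same first two moments as the sphere. Rotating it at random implements $\mathcal M(e,S)$ with $2d+1$ outcomes. For $S=0$ this is an FSM with fiducial state $e$.

For $S=0$ and $\psi=ae+z$, we have

$$\mathbb E_\psi g=az,\qquad\mathbb E_\psi gg^*-\Pi_e=\frac{d\,zz^*-|z|^2\Pi_e}{d+1}.$$

The top eigenvalue of the last matrix is $|z|^2(d-1)/(d+1)$. Hence $\psi\psi^*$ is a $C$-Lipschitz function of $\mathbb E_\psi vv^*$ in operator norm. By (V), the minimum-distance estimate from $k\ge d$ copies has $\|\sigma\|_p\le C_p\sqrt{d/k}$, whatever $e$ is.

To divide $T_0\ge d$ copies into batches, set $T_{j+1}=\lceil d(T_j/d)^{2/3}\rceil$ until the first $J$ with $T_J\le64d$, and set $T_{J+1}=0$. Put $k_j=T_j-T_{j+1}$ and $\lambda_j=T_j/d$. Then $J=\mathcal O(\log\log(N/d))$, and

$$\max(d,T_j/2)\le k_j\le d\lambda_j,\qquad\lambda_j^{2/3}\le\lambda_{j+1}\le\lambda_j/2\quad(j<J).$$

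A *chain* measures $n$ copies in batches of sizes $k_J,\dots,k_0$, in this order. Batch $j$ uses $\mathcal M(e_j,0)$, where $e_J$ is arbitrary and $e_j$ is the estimate from batch $j+1$. Up to a phase, $e_j$ is within $C_p\lambda_j^{-1/3}$ of $\psi$ in $L^p$. The chain returns the estimate from batch $0$.

### B. Linearizing one chain

Fix an aligned vector $\phi$. Put $y_t=\langle\phi,v_t\rangle$, and let $\chi_t$ be the indicator of $|y_t|>\tau$. With $G$, $W$ and all sums restricted to one chain, define

$$H=\sum_t\chi_t\frac{v_tv_t^T}{y_t^2},\qquad Z=G-H(2\bar\phi-\bar\psi).$$

In this subsection, $\lesssim$ hides a factor $C_p(1+\sigma/\tau)^{C_p}$.

**Lemma 4.** For every $p\ge2$:

- (a) $\|\langle\psi,Z\rangle\|_p\lesssim n\tau^2$;
- (b) $\|H\bar\phi-n\psi\|_p\lesssim n\tau$;
- (c) $\big\|\,\|H\|_{\rm op}\big\|_p\lesssim n$;
- (d) $\|W\|_3\le Cn\tau$;
- (e) $\|\Pi_\psi Z\|_2\lesssim n\tau^3$.

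*Proof.* Put $\delta=y-x$, $\hat y=\max(|y|,\tau)$ and $Q=1+|\delta|/\tau$. Every $\mathbb E_\mu$ moment of $Q$ is $\lesssim1$. We have $Z=\sum_tr_tv_t/x_t$ with $r=\chi\delta^2/y^2+1-\chi$, and

$$|x|\le Q\hat y,\qquad|r|\le Q^2\tau^2/\hat y^2,\qquad|1-\chi x/y|\le Q\tau/\hat y .$$

(a) These bounds give $\mathbb E_\psi|r|^q\lesssim\tau^2$ for $q\ge1$. Apply (R) to $\sum_tr_t$, using $n\tau^2=d\ge1$.

(b) The mean of $\chi v/y-\psi$ is $\mathbb E_\mu[v\bar x(\chi x/y-1)]$. Testing against unit vectors shows that its norm is $\lesssim\tau$. Also $\mathbb E_\psi|\chi v/y|^q\lesssim d^{q/2}\tau^{2-q}$ for $q\ge2$. Apply (R).

(c) For unit $u$, put $X_t=\chi_t\tau^2|\langle u,v_t\rangle|^2/|y_t|^2$. Then $\tau^2\|H\|_{\rm op}\le\sup_u\sum_tX_t$. For small $c$,

$$\mathbb E_\psi e^{cX}-1\le c\tau^2\,\mathbb E_\mu\big[Q^2|\langle u,v\rangle|^2e^{c|\langle u,v\rangle|^2}\big]\lesssim\tau^2 .$$

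Thus $\log\mathbb Ee^{c\sum_tX_t}\lesssim d$. A union bound over a $1/4$-net of size $e^{Cd}$ gives (c).

For the last two parts, consider a batch with fiducial state $e$, whose phase we choose so that $b=\langle\phi,e\rangle\ge0$. Put $\eta=|e-\phi|+\sigma$. In batch $j$ we have $\|\eta\|_p\lesssim\lambda_j^{-1/3}$. Let $\Theta$ be a product of boundedly many factors $Q$ and $|\langle u,v\rangle|$ with $|u|\le1$. Then, for $f\ge0$,

$$\mathbb E_\mu\big[\Theta f(y);\,|y|\le\tfrac12\big]\lesssim\eta^6\int_{|y|\le1/2}f(y)\,d^2y.\tag{S6}$$

To see this, write $y=b+\sqrt{1-b^2}\,\zeta$, where $\zeta$ is a coordinate of $\gamma$. The density of $\zeta$ is at most $Ce^{-|\zeta|^2}$, and $\mathbb E_\mu[\Theta\mid\zeta]\lesssim(1+|\zeta|)^C$. If $1-b^2\le1/4$, then $|y|\le1/2$ forces $|\zeta|^2\ge1/[8(1-b^2)]$. In every case the weighted density of $y$ is therefore $\lesssim(1-b^2)^3\le\eta^6$.

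(d) Taking $\phi=\psi$ in (S6) gives $\mathbb E_\psi|w|^3\le(3d)^{3/2}\mathbb E_\mu|x|^{-1}\le Cd^{3/2}$. Apply (R).

(e) We have $\Pi_\psi Z=\sum_tr_tw_t$. By (S6),

$$\mathbb E_\psi|rw|^2\le3d\,\mathbb E_\mu|r|^2\lesssim d(\tau^4+\eta^6\tau^2).$$

Since $\sum_jk_j\lambda_j^{-2}\le Cd$, the martingale part of the sum has mean square $\lesssim d^2\tau^2=(n\tau^3)^2$.

The conditional mean along a unit vector $u\perp\psi$ is $\mathbb E_\mu[\bar x\langle u,v\rangle r]$. We replace $r$ by $\delta^2(3-2y)$. On $|y|>1/2$, the difference is $\delta^2(1-y)^2(1+2y)/y^2$, where $1-y=\langle e-\phi,v\rangle$. On $|y|\le1/2$, the difference times $|x|$ is at most $CQ^3\tau^2/\hat y$, and (S6) applies. So the replacement costs $\lesssim\tau^2\eta^2$.

The polynomial $q(v)=\langle u,v\rangle\delta^2(3-2y)$ is holomorphic, and the law of $g$ is invariant under phases. Therefore

$$\mathbb E_\mu[\bar x\,q(v)]=\langle e,\psi\rangle\,q(e)+\partial_{\Pi_e\psi}\,q(e).$$

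This is $\mathcal O(\sigma^2\eta^2)$, because $|\delta|\le2\sigma\eta$ at $v=e$ and $|\Pi_e\psi|\le\eta$. The conditional means thus contribute $\lesssim\tau^2\sum_jk_j\lambda_j^{-2/3}\le Cd\tau^{4/3}\le Cn\tau^3$. ∎

### C. Combining two chains

Run independent chains $A$ and $B$, using $m=2n$ copies. Let their outputs be $\phi$ and $\phi_B$, with $\langle\phi,\phi_B\rangle\ge0$. Build $H_A$ from chain $A$ and $\phi_B$, and $H_B$ from chain $B$ and $\phi$. With $\Pi=\Pi_\phi$ and $H=H_A+H_B$, define

$$h=\Pi(2H_A\bar\phi_B+2H_B\bar\phi-H\bar\phi),\qquad M=\Pi H\Pi^T .$$

The phase of $\phi$ affects neither the measurements nor the estimate, so we take $\psi=a\phi+z$ with $a\ge0$. Let $G_m$ and $W_m$ refer to these $m$ copies. We claim that

$$\|h\|_p\le C_pn\tau,\qquad\|\Pi G_m-h+M\bar z\|_2\le Cn\tau^3.\tag{S7}$$

Write $\phi_B=e^{i\theta}\phi'$ with $\phi'$ aligned. Then (S5) holds, and $H_A=e^{2i\theta}H'$, where $H'$ is built with $\phi'$. Lemma 4 applies to $H'$ and to $H_B$ conditionally on the other chain. By (S5), its hidden factors have bounded moments.

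By parts (b) and (c), applying $H'$ or $H_B$ to any of $\bar\psi,\bar\phi,\bar\phi'$ gives $n\psi+\mathcal O(n\tau)$ in every $L^p$. This proves the bound on $h$. The difference $H_A(2\bar\phi_B-\bar\psi)-H'(2\bar\phi'-\bar\psi)$ equals

$$2(e^{i\theta}-1)(H'\bar\phi'-n\psi)-(e^{2i\theta}-1)(H'\bar\psi-n\psi)-(e^{i\theta}-1)^2n\psi,$$

which is $\mathcal O(n\tau^3)$ in $L^2$. So is $(1-a)\Pi H\bar\phi$. Finally, $|\Pi Z|\le|\Pi_\psi Z|+\sigma|\langle\psi,Z\rangle|$ for each chain, and parts (a) and (e) give (S7).

We next remove the large singular values of $M$. From here on, expectations include the Haar average over $\psi$. Take a Takagi factorization $M=\sum_js_jf_jf_j^T$ on $\phi^\perp$, and use components in the basis $f_j$. For $j\in\mathcal J=\{j:s_j>4m\}$, let $\zeta_j$ solve

$$m\zeta_j+s_j\bar\zeta_j=h_j,$$

and replace $(h_j,s_j)$ by $(m\zeta_j,0)$. Since $m|\zeta_j|\le|h_j|$, the first bound of (S7) is preserved.

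Let $\varepsilon$ and $\varepsilon'$ be the error vectors in (S7) before and after this change, restricted to $\mathcal J$. Put $u_j=f_j-\bar\zeta_j\phi$. Then

$$\varepsilon_j-\varepsilon_j'=s_j\overline{(z_j-\zeta_j)},\qquad\langle u_j,G_m\rangle=\varepsilon_j'-\zeta_j(\langle\phi,G_m\rangle-m),\qquad\langle u_j,\psi\rangle=z_j-a\zeta_j .$$

Equation (S1) for $m$ copies gives

$$\mathbb E\sum_{j\in\mathcal J}|\langle u_j,G_m\rangle|^2\le4m^2\,\mathbb E\sum_{j\in\mathcal J}|\langle u_j,\psi\rangle|^2 .$$

Moreover, $|\langle\phi,G_m\rangle-m|\le m\sigma^2+\sigma|W_m|$ and $\|\zeta\|_p\le C_p\tau$. Lemma 4(d) and Hölder's inequality now give

$$\|\varepsilon'\|_2\le\tfrac12\|\varepsilon-\varepsilon'\|_2+Cn\tau^3 .$$

Thus (S7) still holds, and now $\|M\|_{\rm op}\le4m$.

### D. Feedback and final error

Divide the remaining $N-m$ copies as in Sec. IV A, and measure the batches in the order $k_0,\dots,k_J$. Before batch $j$, factor the current matrix as $M=\sum_is_if_if_i^T$. Measure the batch with $\mathcal M(\phi,S)$, where

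$$S=-\sum_i\min(s_i/k_j,1)f_if_i^T .$$

Add $\sum_tg_t$ to $h$ and $\sum_tg_tg_t^T$ to $M$. We condition on $\psi$ and on the two chains.

By construction, $\|M+k_jS\|_{\rm op}=(\|M\|_{\rm op}-k_j)_+$. This is zero for $j=0$, since $4m\le k_0$. Odd $\mathbb E_\mu$ moments of $g$ vanish, so $\|\mathbb E_\psi gg^T-S\|_{\rm op}\le C\sigma^2$. Let $\nu_j$ be the operator norm of the centered sum of $g_tg_t^T$ over batch $j$. By induction, the final matrix satisfies

$$\|M\|_{\rm op}\le CN\sigma^2+\nu_J+\sum_{j<J}(\nu_j-k_{j+1})_+ .$$

By (V), $\|\nu_j\|_p\le C_p\sqrt{k_jd}$. Since $(\nu-k)_+\le\nu^5/k^4$, the $j$th summand has $L^2$ norm at most $Cd\lambda_j^{-1/6}$. The conditional $L^2$ norm of $\|M\|_{\rm op}$ is therefore at most $C(d+N\sigma^2)$.

With $\beta=\langle z,g\rangle$ and $x=a+\beta$, each new outcome contributes to $\Pi G$ the vector

$$\frac gx=g-gg^T\bar z+\rho,\qquad\rho=\frac{(1-a)(1-\beta)+\beta^2}x\,g .$$

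We have $\mathbb E_\psi|\rho|^2\le Cd\sigma^4$. The vanishing of odd moments gives $|\mathbb E_\psi\rho|\le C\sigma^3$ and $|\mathbb E_\psi g|\le C\sigma$. Apply (R), remove the conditioning, and use (S7). The final $h$ and $\varepsilon=\Pi G-h$ then satisfy

$$\|h\|_p\le C_pn\tau,\qquad\|\varepsilon\|_2\le Cn\tau^3 .$$

Let $\hat\psi\propto N\phi+h$ and $G_0=\langle\phi,G\rangle$. Then

$$|\Pi_{\hat\psi}G|\le|\varepsilon|+|G_0-N|\min(1,|h|/N).$$

The identity $\langle\psi,G\rangle=N$ reads $G_0-N=(1-a)G_0-\langle z,h+\varepsilon\rangle$, and $|G_0|\le N+|W|$. Therefore

$$|\Pi_{\hat\psi}G|\le2|\varepsilon|+\sigma^2|h|+\sigma^2|W|+\sigma|h|^2/N .$$

Every term is $\mathcal O(n\tau^3)$ in $L^2$. For $\sigma^2|W|$, use Lemma 4(d) on the chains and the conditional variance bound $Nd$ on the other copies. Equation (2) gives $\Delta\le C\tau^6\le C(d/N)^3$. This completes the proofs of Theorems 2 and 3. ∎

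## V. Estimation with LOCC

Let $\Lambda=\lfloor(N/d)^{1/9}\rfloor$. The hypothesis of Theorem 4 makes $\Lambda/\log N$ larger than any prescribed constant. We call a quantity *negligible* if it is at most $N^Ce^{-c\Lambda}$. The statements below hold outside an event of negligible probability, uniformly in $\psi$.

We track the accumulated effect $A$ of each copy, initially $\mathbb 1$. Given a decomposition $A=\sum_iA_i$ into positive operators, the local instrument with Kraus operators $A_i^{1/2}A^{-1/2}$ replaces $A$ by $A_i$ with probability $\langle\psi,A_i\psi\rangle/\langle\psi,A\psi\rangle$. If a prescribed step cannot be carried out, we finish with arbitrary rank-one measurements.

### A. Outcomes on a line

For $k$ outcomes $p+s_iy$, put $u=\langle\psi,y\rangle/\langle\psi,p\rangle$ and $\Phi(u)=\prod_i(1+s_iu)$. Their contribution to $G$ is

$$\frac{kp+(y-up)\,\Phi'(u)/\Phi(u)}{\langle\psi,p\rangle}.\tag{S8}$$

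When the second term is negligible, we say that they are *equivalent* to $k$ outcomes $p$.

**Lemma 5.** Let $n\ge10$, $|\beta|\le R/8$ and $K|\beta|\le nR/8$, with $K$ a nonnegative integer. There exist $s_1,\dots,s_n$ with $R/2\le|s_i|\le2R$ such that $\Phi(u)=(1+\beta u)^K\prod_i(1+s_iu)$ satisfies $|\Phi'/\Phi|\le CRe^{-n/3}$ for $|u|\le1/(4R)$.

*Proof.* Write $(1+\beta u)^{-K}=\sum_kc_ku^k$, and define the $s_i$ by

$$\prod_i(1+s_iu)=\sum_{k<n}c_ku^k+(Ru)^n .$$

For $0\le\rho\le2/R$, we have $\sum_k|c_k|\rho^k\le e^{nR\rho/4}$. For $|u|\ge2/R$, the truncated series is thus at most $e^{n/2}|Ru/2|^n<|Ru|^n$, so the product does not vanish.

For $|u|\le1/(2R)$, the tail of the series is at most $2^{-n}e^{n/4}$, and $|1+\beta u|^K\le e^{n/16}$. Hence $|\Phi-1|\le2e^{-n/3}$. These two facts locate the $s_i$, and Cauchy's estimate bounds $\Phi'$. ∎

### B. Preliminary estimate

Measure $m=d\Lambda^6$ copies with the POVM whose effects are $B=\Lambda^{-1}\sum_{i\le\Lambda}\gamma_i\gamma_i^*$, where the $\gamma_i$ are standard complex Gaussian vectors. The outcome law of $B$ is obtained by reweighting $\gamma_1$ by $|\langle\psi,\gamma_1\rangle|^2$. Its mean is $\mathbb 1+\psi\psi^*/\Lambda$.

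By (V), $T=\sum_tB_t$ is within $Cm\Lambda^{-3}$ of its mean. Its aligned top eigenvector $e$ therefore satisfies $|e-\psi|\le C\Lambda^{-2}$. With $|u|_t^2=\langle u,B_tu\rangle$, we also have

$$|e-\psi|_t\le C\Lambda^{-2},\qquad|e|_t\ge\tfrac12\qquad(t\le m).\tag{S9}$$

To prove this, we leave one outcome out, as in Ref. [23]. The aligned top eigenvector $e^{(t)}$ of $T-B_t$ is independent of $B_t$ and lies within $C\Lambda^{-2}$ of $\psi$. Concentration of $\chi^2$ variables gives

$$\tfrac12\le|\psi|_t^2\le2,\qquad|e^{(t)}-\psi|_t\le C\Lambda^{-2},\qquad{\rm tr}\,B_t\le Cd .$$

So $e^{(t)}$ is an approximate eigenvector of $T$, with residual $|B_te^{(t)}|\le C\sqrt d$. Its eigenvalue is at distance at least $m/(2\Lambda)$ from all eigenvalues of $T$ other than the largest. Hence $|e-e^{(t)}|\le C\sqrt d\,\Lambda/m$ and $|e-e^{(t)}|_t\le C\Lambda^{-5}$, which gives (S9).

Write $B_t=\Gamma\Gamma^*$ with $\Gamma$ of size $d\times\Lambda$. Finish copy $t$ with the effects $\Gamma u_iu_i^*\Gamma^*$, where the orthonormal basis $u_i$ of $\mathbb C^\Lambda$ is unbiased with respect to $\Gamma^*e$. Normalize the outcome as $v_t=e+g_t$ with $g_t\perp e$. Then $v_tv_t^*\le4\Lambda B_t$, and (S9) gives

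$$|\langle\psi,g_t\rangle|\le C\Lambda^{-3/2},\qquad\Big\|\sum_tg_tg_t^*\Big\|_{\rm op}\le C\Lambda m.\tag{S10}$$

### C. Producing prescribed outcomes

The unfinished copies always share a common effect $A$. To *place* a vector $v$, we repeatedly apply the splitting $A=\epsilon\hat v\hat v^*+(A-\epsilon\hat v\hat v^*)$ to all of them, until one copy gives the first outcome. This finishes that copy and subtracts some multiple $t\,vv^*$ from $A$. All placements together take at most $d/\epsilon$ rounds.

This process has a classical description. Give each copy an independent uniform threshold in $[0,1]$. The copy is finished when $1-\langle\psi,A\psi\rangle$ passes its threshold. For small $\epsilon$, no two copies are finished in the same round. By concentration of uniform order statistics, any $k\ge\Lambda-1$ consecutive placements satisfy

$$\frac k{2N}\le\sum_it_i|\langle\psi,v_i\rangle|^2\le\frac{2k}N.\tag{S11}$$

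Since $A$ only decreases, a sequence of placements is feasible whenever the resulting operator is positive.

For each $t\le m$, place the vectors $e+e^{2\pi il/\Lambda}g_t$ for $l=1,\dots,\Lambda-1$. Together with $v_t$, they have $\Phi(u)=1-(-u)^\Lambda$. By (S8) and (S10), the $d\Lambda^7$ finished copies are now equivalent to outcomes $e$. By (S10) and (S11),

$$\|A-\mathbb 1\|_{\rm op}\le C\Lambda^2m/N\le C/\Lambda .$$

Write $A=\kappa pp^*+\Sigma$, with $\kappa=\langle e,Ae\rangle$ and $p=Ae/\kappa$. Then $|p-e|\le C/\Lambda$, and $\Sigma$ is supported on $e^\perp$, where it is close to the identity. Put $y_j=\Sigma^{1/2}f_j$ for an orthonormal basis $f_j$ of $e^\perp$. Choose $f_1$ so that $p-e\in\mathbb Cy_1$, and choose the rest of the basis at random. Then

$$\Sigma=\sum_jy_jy_j^*,\qquad|\langle\psi,y_1\rangle|\le C\Lambda^{-2},\qquad|\langle\psi,y_j\rangle|\le C\Lambda^{-2}\sqrt{\Lambda/d}\quad(j\ge2).$$

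Set $n_1=d\Lambda^7$ and $n_j=\Lambda^7$ for $j\ge2$. For every $j$,

$$\sqrt{N/n_j}\,|\langle\psi,y_j\rangle|\le C\Lambda^{-1/2}.\tag{S12}$$

### D. Removing one direction at a time

For $j=1,\dots,d-1$, put $y=y_j$ and $n=n_j$, and perform $\Lambda$ steps of the following kind. At the start of a step:

- $A=\kappa pp^*+\alpha yy^*+A'$, where $A'\ge0$ collects the terms of the other directions;
- the $K$ finished copies are equivalent to outcomes $p+\beta y$;
- $|\beta|\le R/8$ and $K|\beta|\le nR/8$, where $R^2=\alpha N/(64n)$.

Each direction starts with $\alpha=1$. For $j=1$ the conditions hold because $|\beta|\le C/\Lambda$, $K=n$ and $R\ge\Lambda/8$. For $j\ge2$ we will have $\beta=0$. Throughout, $K+n\le3N/\Lambda$. We also show inductively that $\kappa$ and $\langle\psi,p\rangle$ stay within $C/\Lambda$ of one.

In a step, we place the vectors $p+s_iy$ of Lemma 5. By (S12) and (S8), all finished copies become equivalent to outcomes $p$. The new effect is $\kappa'p'p'^*+\alpha'yy^*+A'$, where

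$$\kappa'=\kappa-\sum_it_i,\quad\beta'=\frac1{\kappa'}\sum_it_is_i,\quad p'=p-\beta'y,\quad\alpha'=\alpha-\sum_it_i|s_i|^2-\kappa'|\beta'|^2 .$$

By (S12), each $|\langle\psi,p+s_iy\rangle|^2$ lies in $[1/2,2]$. Then (S11) gives $n/(4N)\le\sum_it_i\le4n/N$, and so

$$\alpha/2\le\alpha'\le(1-2^{-10})\alpha,\qquad|\beta'|\le16nR/N .$$

The new effect is positive, so the step is feasible. The finished copies are equivalent to outcomes $p'+\beta'y$. Since $R'\ge R/\sqrt2$ and $K+n\le3N/\Lambda$, the three conditions hold again. The step changes $\kappa$ and $\langle\psi,p\rangle$ by at most $Cn/N$, and these changes add up to at most $C/\Lambda$. This closes the induction.

After $\Lambda$ steps, $\alpha$ and $\beta$ are negligible. The finished copies are then equivalent to outcomes $p$, and we pass to the next direction with $\beta=0$.

### E. Final error

At the end, $A=\kappa pp^*+\sum_j\alpha_jy_jy_j^*$ with all $\alpha_j$ negligible. We finish the remaining copies with this decomposition, and all of them give the outcome $p$. For $\hat\psi\propto p$, the vector $\Pi_{\hat\psi}G$ is therefore negligible.

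It remains to control the exceptional event. Since $p_0(\hat v_t)=0$, Lemma 1 gives $\mathbb E|\langle\hat v_t,\psi\rangle|^{-3}\le CL^{3/2}$, and hence $\|G\|_3\le CN\sqrt L$. By Hölder's inequality, the exceptional event contributes a negligible amount to Eq. (2). Thus $L\Delta\le e^{-c\Lambda}$.

Finally, apply a common random unitary to the copies. The law of $\hat\psi$ given $\psi$ is then determined by the law of the fidelity. By Lemma 1, this law is $\sum_j\mathbb Ep_j(\hat\psi)\,{\rm Beta}(j+1,L-j-1)$. The optimal covariant measurement gives the term $j=N$ alone. The total variation distance is therefore at most $\mathbb ED=L\Delta$, which completes the proof of Theorem 4. ∎
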